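# Canonical Noise Distributions by Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awan and Vadhan proved that every symmetric nontrivial tradeoff function $f$ has a *canonical noise distribution* (CND), an additive noise $N$ whose privacy guarantee is exactly $f$-DP. We give a short, self-contained proof of their theorem, for the same construction and under the same hypotheses. The main difficulty is to show that a shift $m<1$ is no easier to detect than the unit shift. We observe that the density of $N+m$ lies pointwise between those of $N$ and $N+1$, so that a single resampling step turns $N+1$ into $N+m$ while preserving the law of $N$. No analysis of optimal tests at intermediate shifts is needed. The required regularity follows from a formula for the left half of the cdf as a composition of increasing convex functions.

## 1. Introduction

Differential privacy (DP), due to Dwork et al. (2006), asks that the output of a randomized algorithm reveal little about any one record. In the $f$-DP formulation of Dong, Roth and Su (2022), a *tradeoff function* $f$ bounds from below the type II error of any test between two adjacent databases, as a function of its type I error.

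The simplest way to privatize a real-valued statistic is to add independent noise, and one would like this noise to meet the bound $f$ with no slack. Awan and Vadhan (2023) formalized this goal by defining *canonical noise distributions*. Their main theorem (Theorem 3.9) states that an explicit, recursively defined cdf $F_f$ is a CND for every symmetric nontrivial $f$. It supplies the noise used in their private $p$-values and most powerful tests.

The recursion is designed so that, for $N\sim F_f$, testing $N$ against $N+1$ has tradeoff function $f$. Privacy also requires a bound for $N$ against $N+m$ for every $m\in(0,1)$. This is the hard part, because the likelihood ratio at such a shift need not be monotone.

In this paper, we prove the theorem using two observations. First, if a density $r$ lies pointwise between densities $p$ and $q$, then randomly keeping or resampling an observation sends $p$ to $p$ and $q$ to $r$. This handles all intermediate shifts and all tests at once. Second, to the left of $1/2$, the cdf $F_f$ is obtained by iterating one increasing convex map on an affine function. This gives continuity, monotonicity and the shape of the density together. Beyond basic integration, the proof uses only elementary properties of convex functions of one variable.

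**Organization.** Section 2 fixes notation. Section 3 states the theorem and its two ingredients, and Section 3.1 illustrates the resampling step for pure DP. Section 4 compares the argument with the original one. Complete proofs are in Appendix A.

**Related work.** The definition, the construction and the theorem all belong to Awan and Vadhan (2023), and theirs is the only earlier proof we know. Awan and Dong (2022) and Awan and Ramasethu (2023) quote the theorem and build on it, and Su (2024) surveys it. The properties in our Proposition 3.3 come from Proposition 3.8 of Awan and Vadhan, and two of the four inequalities in (1) below are used in their proof. Our treatment of the unit shift is, like theirs, a Neyman–Pearson argument.

Sommer et al. (2021, Theorem 15) show that for discretized noise that is symmetric and decreases away from zero, an $(\epsilon,\delta)$-DP guarantee need only be checked at the largest shift. Their result covers more density shapes than our argument, and treats one pair $(\epsilon,\delta)$ at a time.

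Comparing two experiments by simulating one from the other is classical (Blackwell, 1953), and Kairouz, Oh and Viswanath (2017) used this method to prove privacy guarantees. Our resampling step has the same form as the usual maximal coupling (Lindvall, 1992). Lemma 3.4 is elementary, and we claim no priority for it in isolation. The contribution here is its application to $F_f$, together with formula (2).

## 2. Background

The words *increasing* and *decreasing* are meant in the weak sense. For a cdf $F$, we write $F^{-1}(u)=\inf\{x: F(x)\ge u\}$. If $F$ is continuous, then $F(F^{-1}(u))=u$ for $u\in(0,1)$. The $n$-fold composition of a map $h$ is $h^{\circ n}$.

We use three standard facts about convex functions. A composition of increasing convex functions is increasing and convex. A convex function has a supporting line at each interior point of its domain. On an open interval, a convex function is an indefinite integral of its right derivative, which is increasing.

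### 2.1. Differential privacy

A *test* is a measurable function $\phi$ with values in $[0,1]$. For distributions $P$ and $Q$, set
$$T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ \mathbb E_P\phi\le\alpha\},\qquad \alpha\in[0,1].$$
We allow random variables, cdfs and densities to stand for their distributions in this notation.

A *tradeoff function* is a convex, continuous, decreasing map $f:[0,1]\to[0,1]$ with $f(a)\le 1-a$. In particular, $f(1)=0$. It is *nontrivial* if $f(a)<1-a$ for some $a$, and *symmetric* if
$$f(a)=\inf\{t\in[0,1]: f(t)\le a\}\quad\text{for all } a\in[0,1].$$
Since $f(a)-a$ is continuous and strictly decreasing from $f(0)\ge0$ to $-1$, the function $f$ has a unique fixed point, which we call $c$.

A mechanism $M$ satisfies *$f$-DP* if $T(M(X),M(X'))\ge f$ for all adjacent databases $X,X'$. A real-valued statistic $S$ has *sensitivity* $\Delta>0$ if $|S(X)-S(X')|\le\Delta$ for all such pairs.

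## 3. Canonical noise distributions

From now on, $f$ is a symmetric nontrivial tradeoff function. We first recall the definition and the construction.

**Definition 3.1** (Awan and Vadhan, 2023, Definition 3.1). Let $F$ be a continuous cdf and $N\sim F$. Then $F$ is a *canonical noise distribution* for $f$ if

1. $T(N,N+m)\ge f$ for all $m\in[0,1]$;
2. $T(N,N+1)(\alpha)=f(\alpha)$ for all $\alpha\in(0,1)$;
3. $T(N,N+1)(\alpha)=F(F^{-1}(1-\alpha)-1)$ for all $\alpha\in(0,1)$;
4. $F(x)=1-F(-x)$ for all $x\in\mathbb R$.

Given property 4, property 1 says that $S(X)+\Delta N$ satisfies $f$-DP for every statistic $S$ of sensitivity $\Delta$. Indeed, one of the bijections $y\mapsto\pm(y-S(X))/\Delta$ sends the output laws at $X$ and $X'$ to the laws of $N$ and $N+m$, where $m=|S(X')-S(X)|/\Delta$.

**Definition 3.2** (Awan and Vadhan, 2023, Definition 3.7). Let $\ell(x)=1/2+(1-2c)x$, so that $\ell(-1/2)=c$ and $\ell(1/2)=1-c$. Define $F_f:\mathbb R\to[0,1]$ recursively by
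$$F_f(x)=\begin{cases} f(1-F_f(x+1)) & x<-1/2,\\ \ell(x) & -1/2\le x\le 1/2,\\ 1-f(F_f(x-1)) & x>1/2.\end{cases}$$

The next proposition contains everything we need about this function.

**Proposition 3.3.** *Let $F=F_f$.*

1. *$F$ is a continuous cdf with $F(x)=1-F(-x)$. It has a density $p$ that is increasing on $(-\infty,1/2)$ and decreasing on $(-1/2,\infty)$.*
2. *$F(x-1)=f(1-F(x))$ whenever $F(x)<1$.*

*Proof sketch.* Continue the map $u\mapsto f(1-u)$ with slope one beyond $u=1-c$. The resulting map $h$ is increasing and convex, and $F(x)=h^{\circ n}(\ell(x+n))$ on $[-n-1/2,1/2]$. Thus $F$ is increasing and convex to the left of $1/2$, and reflection handles the right side. Part 2 follows from the recursion and the symmetry of $f$. ∎

The two intervals of monotonicity overlap in an interval of length one. Hence, for $x\neq1/2$, the whole segment $[x-1,x]$ lies in one of them. For every $m\in[0,1]$, this gives
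$$
\begin{aligned}
p(x-1)\le p(x-m)\le p(x)&\qquad\text{if } x<1/2,\\
p(x-1)\ge p(x-m)\ge p(x)&\qquad\text{if } x>1/2.
\end{aligned}\tag{1}
$$
The following lemma turns these inequalities into a privacy guarantee. Its proof is short enough to give in full here.

**Lemma 3.4** (Keep or resample). *Let $p,q,r$ be probability densities on $\mathbb R$ such that $r(x)$ lies between $p(x)$ and $q(x)$ for almost every $x$. Then there is a randomized map that sends $p$ to $p$ and $q$ to $r$. Consequently, $T(p,r)\ge T(p,q)$.*

*Proof.* Set $w=(r-q)/(p-q)$ where $p\ne q$, and $w=0$ elsewhere. Almost everywhere, $0\le w\le1$ and
$$r=(1-w)q+wp.$$
Integrating gives $\int wp=\int wq$. Call this number $s$. If $s=0$, then $r=q$ almost everywhere and the identity map works.

Otherwise, let $\mathrm{Proc}(x)$ return $x$ with probability $1-w(x)$, and a fresh draw from the density $wp/s$ with probability $w(x)$. Whether the input has density $p$ or $q$, it is resampled with total probability $s$. The respective output densities are therefore
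$$(1-w)p+wp=p\qquad\text{and}\qquad(1-w)q+wp=r.$$
Finally, if $\phi$ is a test of $p$ against $r$, then $x\mapsto\mathbb E\,\phi(\mathrm{Proc}(x))$ is a test of $p$ against $q$ with the same two error probabilities. ∎

**Theorem 3.5** (Awan and Vadhan, 2023, Theorem 3.9). *For every symmetric nontrivial tradeoff function $f$, the cdf $F_f$ is a canonical noise distribution for $f$.*

*Proof sketch.* Property 4 is part of Proposition 3.3. By part 2 of that proposition, the threshold test of $N$ against $N+1$ with type I error $\alpha$ has type II error $f(\alpha)$. A supporting line of $f$ shows that this test is optimal, which gives properties 2 and 3. Property 1 then follows from (1) and Lemma 3.4. ∎

### 3.1. Resampling for $(\epsilon,0)$-DP

Let $\epsilon>0$, $b=e^{-\epsilon}$ and $f(a)=\max\{1-a/b,\ b(1-a)\}$. Then $F_f$ is the Tulap distribution of Awan and Slavković (2018), with density $\frac{1-b}{1+b}b^{|j|}$ on the cell $[j-1/2,j+1/2)$, $j\in\mathbb Z$.

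Fix $m\in(0,1)$ and let $A=\bigcup_j[j-1/2+m,\ j+1/2)$. We have $p(x-m)=p(x)$ on $A$ and $p(x-m)=p(x-1)$ off $A$, so $w$ is the indicator of $A$. The map of Lemma 3.4 keeps an observation outside $A$, and replaces one inside $A$ by a fresh draw of $N$ conditioned on $N\in A$.

## 4. Discussion

The original proof of property 1 describes the most powerful tests of $N$ against $N+m$ and removes their randomization by convexity. It then shows that $T(N,N+m)$ is symmetric and locates its fixed point, with two cases according to whether the likelihood ratio has an atom at one. This reduces the problem to likelihood ratio thresholds of at least one, where powers can be compared. Lemma 3.4 replaces all of these steps.

Similarly, formula (2) replaces separate inductions for continuity, for monotonicity, and for the one-sided derivatives at half-integers. One chord inequality replaces the contraction mapping argument for the tails. We never differentiate $f$ or form a likelihood ratio, and strict monotonicity of $F_f$ is not needed.

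The argument also gives an explicit post-processing from $(N,N+1)$ to $(N,N+m)$. The existence of one could already be deduced from Theorem 3.5 and Blackwell's theorem.

The inequalities (1) rely on the density being flat on $(-1/2,1/2)$, so they do not hold for every CND. For the standard normal density they fail near $x=1/2$ when $m=1/2$. It would be interesting to know whether similar resampling maps can simplify the analysis of the multivariate CNDs of Awan and Dong (2022).

## Appendix A. Proofs

We begin with the two consequences of the symmetry of $f$ that we use.

**Lemma A.1.** *For every $a\in[0,1]$:*

1. *$f(f(a))\le a$, with equality if $f(a)>0$;*
2. *$a+f(a)\ge2c$. In particular, $c<1/2$.*

*Proof.* By symmetry, $f(f(a))=\inf\{t:f(t)\le f(a)\}\le a$. If $f(a)>0$ and $t<a$, then convexity and $f(1)=0$ give $f(t)\ge\frac{1-t}{1-a}f(a)>f(a)$, so the infimum equals $a$.

For part 2, let $z=(a+f(a))/2$. Convexity and part 1 give $f(z)\le(f(a)+f(f(a)))/2\le z$, so $z\ge c$. Choosing $a$ with $a+f(a)<1$ shows that $c<1/2$. ∎

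**Proof of Proposition 3.3.** *Part 1.* The recursion in Definition 3.2 has a unique solution, and $x\mapsto 1-F(-x)$ also solves it. Hence $F(x)=1-F(-x)$.

Define $h:[0,\infty)\to[0,\infty)$ by
$$h(u)=\begin{cases}f(1-u)&u\le1-c,\\ u-(1-2c)&u\ge1-c.\end{cases}$$
Both pieces are increasing and convex, and both equal $c$ at $u=1-c$. By Lemma A.1(2), the first piece lies on or above the line $u-(1-2c)$, so its left derivative at $1-c$ is at most one. Thus $h$ is increasing and convex, and so is $G_n(x)=h^{\circ n}(\ell(x+n))$ on $[-n-1/2,1/2]$ for each $n\ge0$. We claim that
$$F(x)=h^{\circ n}(\ell(x+n))\qquad\text{for } -n-1/2\le x\le1/2.\tag{2}$$
Since $h(\ell(y+1))=\ell(y)$ for $y\ge-1/2$, the claim holds on $[-1/2,1/2]$ for every $n$. This includes the case $n=0$. For $n\ge1$ and $-n-1/2\le x<-1/2$, induction on $n$ gives
$$F(x+1)=G_{n-1}(x+1)\le G_{n-1}(1/2)=1-c.$$
Therefore $F(x)=f(1-F(x+1))=h(G_{n-1}(x+1))=G_n(x)$, which proves (2).

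By (2), $F$ is increasing and convex on $(-\infty,1/2)$. By symmetry, it is increasing and concave on $(-1/2,\infty)$. These open intervals cover $\mathbb R$. So $F$ is continuous and is an indefinite integral of its right derivative $p\ge0$, which has the stated monotonicity.

It remains to check the limits of $F$. Let $L=\lim_{x\to-\infty}F(x)\in[0,c]$. Passing to the limit in the recursion, and bounding $f$ on $[c,1]$ by its chord, we get
$$L=f(1-L)\le\frac{c}{1-c}\,L.$$
Since $c<1/2$, this forces $L=0$. By symmetry, $F(x)\to1$ as $x\to\infty$.

*Part 2.* For $x<1/2$ the identity is the definition of $F(x-1)$, and at $x=1/2$ it reads $c=f(c)$. If $x>1/2$ and $F(x)<1$, then $f(F(x-1))=1-F(x)>0$. Apply $f$ to both sides and use Lemma A.1(1). ∎

**Proof of Theorem 3.5.** By Proposition 3.3, $F=F_f$ is a continuous cdf satisfying property 4. Let $N\sim F$, and let $p$ be the density given there.

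*Properties 2 and 3.* Fix $\alpha\in(0,1)$ and let $t=F^{-1}(1-\alpha)$. The test $\phi^*(x)=I(x>t)$ of $N$ against $N+1$ has type I error $\alpha$. Its type II error is $F(t-1)$, which equals $f(\alpha)$ by Proposition 3.3(2). Both properties follow once we show that $\phi^*$ is most powerful at level $\alpha$.

Let $-k\le0$ be the slope of a supporting line of $f$ at $\alpha$. The convex function $g(a)=f(a)+ka$ is then decreasing on $[0,\alpha]$ and increasing on $[\alpha,1]$. Consider
$$R(x)=F(x-1)+k(1-F(x)).$$
On the interval $\{F<1\}$, which contains $(-\infty,t]$, Proposition 3.3(2) gives $R(x)=g(1-F(x))$. On this interval, $R$ is therefore decreasing to the left of $t$ and increasing to the right of $t$. On the possibly empty interval $\{F=1\}$, the function $R(x)=F(x-1)$ is also increasing.

Hence $R'(x)=p(x-1)-kp(x)$ is at most zero for almost every $x<t$ and at least zero for almost every $x>t$. For any test $\phi$ with $\mathbb E\phi(N)\le\alpha$, it follows that
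$$
\begin{aligned}
0&\le\int(\phi^*(x)-\phi(x))\,(p(x-1)-kp(x))\,dx\\
&=\mathbb E\phi^*(N+1)-\mathbb E\phi(N+1)-k\,(\alpha-\mathbb E\phi(N))\\
&\le\mathbb E\phi^*(N+1)-\mathbb E\phi(N+1).
\end{aligned}
$$
So $\phi^*$ is most powerful.

*Property 1.* We have shown that $T(N,N+1)=f$ on $(0,1)$. The inequality $T(N,N+1)\ge f$ also holds at $0$, because $T(N,N+1)$ is decreasing and $f$ is continuous, and at $1$, because $f(1)=0$.

Now let $m\in[0,1]$. By (1), Lemma 3.4 applies with $q=p(\cdot-1)$ and $r=p(\cdot-m)$, and gives
$$T(N,N+m)\ge T(N,N+1)\ge f.\qquad ∎$$
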